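# A Sharp Signal Threshold for the Prior Adaptive Group Lasso

Claude

*Autonomous unpublished manuscript*

## Abstract

The existing oracle property of the prior adaptive group lasso (pag-lasso) demands the same signal strength however good the prior information is. We replace the initial estimator and obtain a threshold that depends, group by group, on the cosine ρ between the true coefficients and the span of the priors. The priors must be independent of the responses but may be arbitrarily wrong. With one prior, $p$ groups of size $d\gg\log p$, and $k$ relevant groups, the threshold $a$ for the standardized signal solves, to first order,

$$\rho^2a^2+\frac{(1-\rho^2)^2a^4}{2d}=\big(\sqrt{2\log p}+\sqrt{2\log k}\big)^2 .$$

In regular generalized linear models with canonical link and known dispersion, the procedure selects the true groups above the threshold without knowing ρ. For well-conditioned sub-Gaussian designs this requires $k^2d^2(d+\log np)\log p=o(n)$, which permits far more parameters than observations. The estimator is asymptotically normal under further limits on the dimension and on the weight of the prior. In the Gaussian linear model with weakly correlated groups, no method succeeds below the threshold. The two bounds differ by a variance inflation factor, so their constants agree when that factor tends to one.

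**Keywords:** Group Selection, High-Dimensional Modeling, Minimax Threshold, Oracle Property, Prior Information

**JEL:** C13, C52, C55

## 1 Introduction

This paper determines how far prior information can lower the signal strength needed for the oracle property of the pag-lasso. Bertelsen (2022) introduced the estimator, building on the prior lasso of Jiang, He, and Zhang (2016) and the adaptive group lasso of Wang and Leng (2008). That paper states an oracle property for fewer parameters than observations, and selection consistency for more. Both results restrict the errors of the prior. Both also require $n\|\beta_{0j}\|^2$ to grow like a power of $n$ for every relevant group, regardless of the prior. The paper leaves open how the quality of the prior and its weight affect the rates.

We answer this question for the pag-lasso with a new initial estimator. For selection, what matters is the angle between the prior and the truth. With one prior at cosine ρ, the critical value of $n\|\beta_{0j}\|^2$ has order

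$$\min\Big\{\frac{\log p}{\rho^2},\ \log p+\sqrt{d\log p}\Big\}.$$

Any fixed nonzero correlation thus removes the cost of the group size, and a useless prior costs nothing to first order. We identify the leading constant for every group size and any number of priors. The upper bound holds for generalized linear models under conditions (A1)–(A6) below. The lower bound holds for the Gaussian linear model with weakly correlated groups, and matches it when the variance inflation factors tend to one.

Without prior information, selection by the adaptive group lasso is studied by Wei and Huang (2010) and Wang and Tian (2019). The group lasso guarantees of Lounici et al. (2011) need a squared signal of order $d+\log p$. Butucea et al. (2018) obtain sharp constants for single coordinates in the Gaussian sequence model, and Ndaoud and Tsybakov (2020) treat regression by sample splitting. Butucea et al. (2023) give necessary and sufficient conditions for groups in the sequence model, where the order is $\log p+\sqrt{d\log p}$.

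Work on outside information usually asks that it be close to the truth in norm. This is so in Tian and Feng (2023) and in the multi-prior lasso of Xu et al. (2026), whose signal condition does not improve with the priors. Rognon-Vael, Rossell, and Zwiernik (2025) do lower the signal requirement, using information about which variables are relevant. Angles measure the quality of a source in the estimation problems of Gu, Han, and Duan (2025) and Aimoldin et al. (2026). The latter also split the data into a projection and a chi-squared residual, as we do. McCormack and Hoff (2023) steer a test with outside information. Closest to our selection step, Kania et al. (2026) combine projection and chi-squared tests of one Gaussian mean, given predicted directions of unknown quality. The trade-off between the two statistics is therefore not new. What is new, to our knowledge, is the exact threshold for selecting many groups as a function of alignment, and its adaptive attainment in high-dimensional regression.

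Section 2 defines the estimator. Section 3 presents the threshold, the oracle property, and the lower bound. Section 4 concludes, and the appendix contains the proofs.

## 2 The Method

The responses $Y_1,\dots,Y_n$ are independent, with densities $\exp\{Y_iX_i^T\beta_0-\phi(X_i^T\beta_0)\}$ relative to a fixed measure. The design is fixed unless stated otherwise. The parameter has $p$ groups of sizes $d_j\le d$, and $X_{ij}$ is block $j$ of $X_i$. Let $S=\{j:\beta_{0j}\ne0\}$, $k=|S|\ge1$, and $q_0=\sum_{j\in S}d_j$. All of these may depend on $n$, and $p\to\infty$. Write

$$L=\log p,\quad K=\log k,\quad u_i=Y_i-\phi'(X_i^T\beta_0),\quad w_i=\phi''(X_i^T\beta_0),\quad \Sigma=\frac1n\sum_iw_iX_iX_i^T .$$

The index $(1)$ marks restriction to the groups in $S$. Norms are Euclidean or spectral.

Let $\ell_n(\beta;Y)=n^{-1}\sum_i\{Y_iX_i^T\beta-\phi(X_i^T\beta)\}$. Given prior predictions $Y^p$, a weight $\eta\ge0$, and an initial estimator $\tilde\beta$, the pag-lasso is

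$$\hat\beta=\arg\max_\beta\Big\{\ell_n(\beta;Y)+\eta\,\ell_n(\beta;Y^p)-\lambda_n\sum_{j:\tilde\beta_j\ne0}\frac{\|\beta_j\|}{\|\tilde\beta_j\|}\Big\},\tag{1}$$

where $\beta_j=0$ is imposed whenever $\tilde\beta_j=0$.

The prior information consists of one or more coefficient vectors $\beta^p$, and typically $Y^p=\phi'(X\beta^p)$. Let $\mathcal P_j$ be the span of their $j$th blocks, and put $\mathbf m_j=(m_{j1},m_{j2})=(\dim\mathcal P_j,\ d_j-\dim\mathcal P_j)$. The spaces $\mathcal P_j$ are nonrandom, or independent of $Y$ and conditioned upon. For $j\in S$, the *alignment* $\rho_j\in[0,1]$ is the cosine of the angle between $\beta_{0j}$ and $\mathcal P_j$ in the inner product given by $\Sigma_{jj}$. It is zero if $\mathcal P_j=\{0\}$.

We build $\tilde\beta$ in three steps.

**Debiasing.** Compute a pilot $\bar\beta$ from $n_0$ further observations. Let $\bar w_i$ and $\bar\Sigma$ be $w_i$ and Σ evaluated at $\bar\beta$. For each $j$, given tuning values $\mu_n$ and $B_n$, minimize $v\ge1$ over $z_1,\dots,z_n\in\mathbb R^{d_j}$ subject to

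$$\frac1n\sum_i\bar w_iz_iz_i^T\preceq v\,\bar\Sigma_{jj}^{-1},\qquad \max_l\Big\|\frac1n\sum_i\bar w_iz_iX_{il}^T-1\{l=j\}I\Big\|\le\mu_n,\qquad\max_i\|z_i\|\le2B_n.\tag{2}$$

This is a convex program. If it is infeasible, discard the group. Otherwise call its value $\bar v_j$ and set

$$\check\beta_j=\bar\beta_j+\frac1n\sum_iz_i\{Y_i-\phi'(X_i^T\bar\beta)\}.$$

The construction follows Zhang and Zhang (2014) and Javanmard and Montanari (2014). See Mitra and Zhang (2016) for groups.

**Splitting along the prior.** Put

$$Z_j=\sqrt{n/\bar v_j}\,\bar\Sigma_{jj}^{1/2}\check\beta_j,\qquad\Gamma_j=\frac1{n\bar v_j}\bar\Sigma_{jj}^{1/2}\Big(\sum_i\bar w_iz_iz_i^T\Big)\bar\Sigma_{jj}^{1/2}\preceq I .$$

Let $P_{j1}$ be the orthogonal projection onto $\bar\Sigma_{jj}^{1/2}\mathcal P_j$, and let $P_{j2}=I-P_{j1}$. Define

$$R_{jc}=\|P_{jc}Z_j\|^2+\operatorname{tr}\{P_{jc}(I-\Gamma_j)\},\qquad c=1,2 .$$

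The trace term centers $R_{jc}$ near $m_{jc}$ when the group is irrelevant.

**Thresholding.** Let $H_m(R)=\frac12\{R-m-m\log(R/m)\}$ for $R>m$ and $H_m(R)=0$ otherwise, with $H_0(R)=R/2$. For a small constant $\delta>0$, set

$$\Lambda_j=H_{m_{j1}}(R_{j1})+H_{m_{j2}}(R_{j2}),\qquad\hat S=\{j:\Lambda_j>(1+\delta)L\},\qquad\tilde\beta_j=\check\beta_j1\{j\in\hat S\}.\tag{3}$$

The statistic $\Lambda_j$ is the large deviation rate of $(R_{j1},R_{j2})$ under the null hypothesis. Rejecting when this rate is large is an idea of Hoeffding (1965), and it is why $\rho_j$ need not be known. The initial estimator performs the selection, and (1) then estimates the coefficients.

## 3 Theoretical Results

### 3.1 The Signal Threshold

The Cramér transform of the noncentral $\chi^2_m(\nu)$ distribution is

$$J_m(R;\nu)=\sup_{s<1/2}\Big\{sR+\frac m2\log(1-2s)-\frac{s\nu}{1-2s}\Big\}.$$

For $\mathbf m=(m_1,m_2)$, let $\mathcal U_{\mathbf m}(L,K)$ be the set of $\nu\in[0,\infty)^2$ for which some $R\in[0,\infty)^2$ satisfies

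$$\sum_{c=1}^2J_{m_c}(R_c;0)\le L,\qquad\sum_{c=1}^2J_{m_c}(R_c;\nu_c)\le K.\tag{4}$$

We call such an $R$ a *witness*. Informally, it is a value reached both by one of $e^L$ irrelevant groups and by one of $e^K$ relevant groups. The threshold is

$$a^*_{\mathbf m}(\rho)=\sup\{a\ge0:\ a^2(\rho^2,1-\rho^2)\in\mathcal U_{\mathbf m}(L,K)\}.$$

Write $t^*=\sqrt{2L}+\sqrt{2K}$ and $\sigma_c=\sqrt{L(m_c+L)}$.

**Proposition 1.** *Let $L\ge1$, $0\le K\le L$, and $a^*=a^*_{\mathbf m}(\rho)$.*

1. *Up to absolute constants, $a^{*2}\asymp\min\{\sigma_1/\rho^2,\ \sigma_2/(1-\rho^2)\}$.*
2. *$t^*\le a^*\le a^*_{(0,\,m_1+m_2)}(0)$.*
3. *Let $L\to\infty$. For each $c$, suppose either that $m_c/L\to0$ and put $g_c(\nu)=\sqrt\nu$, or that $m_c/L\to\infty$ and put $g_c(\nu)=\nu/\sqrt{2m_c}$. Then, uniformly in ρ and $K$,*

$$g_1(\rho^2a^{*2})^2+g_2\big((1-\rho^2)a^{*2}\big)^2=(1+o(1))\,t^{*2}.$$

Part 1 gives the order stated in the introduction. Part 2 says that the threshold never exceeds the one without prior information. Part 3 gives the equation in the abstract, and shows that $o(\log p)$ priors can be combined at no first-order cost. It also shows that the direction of a prior brings no first-order gain when $d=o(\log p)$.

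The gain for large groups can be considerable. The factor application of Bertelsen (2022) has $p=150$, $d=352$, and $k$ near 20. At these values the equation in the abstract gives $a^2\approx149$, $96$, and $39$ for $\rho=0$, $0.5$, and $0.9$. These figures only illustrate the formula, since we do not verify our conditions for those data.

### 3.2 Generalized Linear Models

Let $M\ge1$ be a constant and $r_n^2=(d+L)/n_0$. We use the following conditions.

**(A1)** Whenever $|s-X_i^T\beta_0|\le1/M$ for some $i$, φ is finite near $s$, $0<\phi''(s)\le M$, and $|\phi'''(s)|\le M\phi''(s)$.

**(A2)** The eigenvalues of $\Sigma_{(1)}$ and of every $\Sigma_{jj}$ lie in $[1/M,M]$. Also $B_n\ge1$ and $\max_{i,j}\|X_{ij}\|\le B_n$.

**(A3)** For each $j$ there are $v_j\ge1$ and vectors $z^0_{ij}$, with $\|z_{ij}^0\|\le B_n$, that satisfy the first two constraints in (2) with $(w_i,\Sigma_{jj},v_j)$ in place of $(\bar w_i,\bar\Sigma_{jj},v)$.

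**(A4)** The pilot is independent of $Y$, $\mu_n=O(r_n)$, and
$$\textstyle\sum_j\|\bar\beta_j-\beta_{0j}\|=O_P(kr_n),\qquad\|\Sigma^{1/2}(\bar\beta-\beta_0)\|^2=O_P(kr_n^2).$$

**(A5)** $n_0\le n$ and $B_nkd\sqrt{nL}=o(n_0)$.

**(A6)** For a fixed $\epsilon\in(0,1)$ and every $j\in S$,
$$a_j:=\big(n\,\beta_{0j}^T\Sigma_{jj}\beta_{0j}/v_j\big)^{1/2}\ge(1+\epsilon)\,a^*_{\mathbf m_j}(\rho_j).$$
The constant δ is fixed in $(0,c_0\epsilon^4]$, where $c_0\le1/2$ is a sufficiently small absolute constant.

Condition (A1) is a local form of the self-concordance used by Bach (2010). It covers linear and logistic regression, and Poisson regression with bounded means. In (A3), $v_j$ is the variance inflation caused by the other groups. Conditions (A3) and (A4) take the place of the assumptions on the initial estimator in Bertelsen (2022), and are not implied by them. Proposition 2 verifies them for random designs. If $B_n^2k^2d^2L=o(n)$, then (A5) can be met with $n_0=o(n)$, so the pilot uses a vanishing share of the data. The priors enter only through (A6), and their quality may differ across groups.

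**Theorem 3.1.** *Under (A1)–(A6), $\mathbb P(\hat S=S)\to1$.*

The theorem covers groups whose squared signal is far below the estimation error $d_j/n$. Such groups are selected correctly even though the sample alone cannot estimate them with small relative error.

For the next two results, put $\tilde X_i=\Sigma_{(1)}^{-1/2}X_i^{(1)}$ and

$$b=\frac1{\sqrt n}\sum_i\tilde X_i\{Y_i^p-\phi'(X_i^T\beta_0)\},\qquad\Delta=\|b\|,\qquad\hat h=\sqrt n\,\Sigma_{(1)}^{1/2}(\hat\beta^{(1)}-\beta_0^{(1)}).$$

Thus Δ is the error of the prior predictions in standard units. Both $Y^p$ and η may depend on the data unless stated otherwise.

**Theorem 3.2.** *Assume (A1)–(A6) and $n\lambda_n\sqrt{k/L}\to0$.*

1. *If $\frac{\eta}{1+\eta}\Delta B_n\sqrt{k/n}=o_P(1)$, then*
$$\|\hat h\|^2=O_P\Big(\frac{q_0+\eta^2\Delta^2}{(1+\eta)^2}\Big).$$
*If also $q_0\to\infty$ and $\eta,Y^p$ are nonrandom, the ratio of $\|\hat h\|^2$ to this rate tends to one in probability.*
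2. *Let $q_0\to\infty$ and let $Y^p$ be any nonrandom vector. Take $\eta=\hat q/\max\{U-\hat q,1\}$, where $\hat q=\sum_{j\in\hat S}d_j$ and*
$$U=n^{-1}(Y-Y^p)^TX_{\hat S}(\bar\Sigma_{\hat S\hat S})^{-1}X_{\hat S}^T(Y-Y^p).$$
*Then $\|\hat h\|^2=q_0\Delta^2/(q_0+\Delta^2)+o_P(q_0)$.*

This theorem places the weight and the error of the prior in the convergence rate. Part 2 is the shrinkage phenomenon of James and Stein (1961). It attains the best rate in part 1, up to $o_P(q_0)$, without knowledge of Δ.

**Theorem 3.3 (Oracle property).** *Assume (A1)–(A6), $n\lambda_n\sqrt{k/L}\to0$, and $B_n^2kq_0^2=o(n)$. Suppose that $\eta\Delta=O_P(\sqrt{q_0})$ and $\eta\Delta=o_P(\min_{j\in S}a_j)$. Then:*

1. *Sparsity: $\mathbb P(\{j:\hat\beta_j\ne0\}=S)\to1$.*
2. *Asymptotic normality: for nonrandom unit vectors $\alpha_n\in\mathbb R^{q_0}$,*
$$(1+\eta)\sqrt n\,\alpha_n^T\Sigma_{(1)}^{1/2}(\hat\beta^{(1)}-\beta_0^{(1)})-\eta\,\alpha_n^Tb\ \xrightarrow{d}\ \mathcal N(0,1).$$

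The theorem allows more parameters than observations. The choice $\eta=0$ is admissible for every prior. It gives the limit law of the oracle estimator and keeps the full gain in (A6).

Part 2 also corrects the variance in Theorem 3.3 of Bertelsen (2022). A perfect prior, $Y^p=\phi'(X\beta_0)$, meets the condition imposed there and has $b=0$. For fixed $\eta>0$, the limiting variance of $\alpha_n^T\hat h$ is then $(1+\eta)^{-2}$ rather than one.

**Proposition 2.** *Let the $n+n_0$ covariate vectors be iid, with the sub-Gaussian norm of $y^TX_i$ at most $M$ for all unit vectors $y$. Suppose that $0<\phi''\le M$ and $|\phi'''|\le M\phi''$ on $\mathbb R$, and that $\Sigma^*=\mathbb E[w_iX_iX_i^T]\succeq I/M$. For a large constant $C$, take $B_n=C\sqrt{d+\log np}$ and $\mu_n=C\sqrt{(d+L)/n}$. Let the pilot be the group lasso on the $n_0$ further observations with penalty $Cr_n\sum_j\|\beta_j\|$.*

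*If (A5) holds, then with probability tending to one (A1)–(A4) hold, with a larger $M$. One may take $v_j$ to be $1+o(1)$ times the largest eigenvalue of $\Sigma^*_{jj}(\Sigma^{*-1})_{jj}$, uniformly in $j$.*

No sparsity of $\Sigma^{*-1}$ and no irrepresentable condition is needed.

### 3.3 The Lower Bound

**Theorem 3.4.** *Let $Y=X\beta_0+u$, with $X$ fixed and $u\sim\mathcal N(0,I_n)$. Let $\mathcal G$ be a set of $N\ge2k$ groups, each with size $d$, nonsingular $\Sigma_{jj}$, and $\mathbf m_j=\mathbf m$. Take $L=\log N\to\infty$, and assume that*

$$\gamma=\max_{j\ne l\in\mathcal G}\|\Sigma_{ll}^{-1/2}\Sigma_{lj}\Sigma_{jj}^{-1/2}\|\quad\text{satisfies}\quad\gamma\sqrt{1+d/L}\to0 .$$

*Let $\rho\in[0,1]$, with $\rho=0$ if $m_1=0$ and $\rho=1$ if $m_2=0$. For a fixed $\epsilon\in(0,1)$, let $0<a\le(1-\epsilon)a^*_{\mathbf m}(\rho)$. Let $\mathcal B$ contain the vectors $\beta_0$ with exactly $k$ relevant groups, all in $\mathcal G$, each having $n\beta_{0j}^T\Sigma_{jj}\beta_{0j}=a^2$ and $\rho_j=\rho$. Then every selector $\check S$, even one that knows $a$, ρ, $k$, and the priors, satisfies*

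$$\inf_{\beta_0\in\mathcal B}\mathbb P(\check S=S)\to0 .$$

If $N=p^{1-o(1)}$, Lemma A.1 shows that this threshold is asymptotically the one in (A6). The sufficient and necessary signals then differ only by the factor $\sqrt{v_j}$.

In the linear model of Proposition 2 with block-diagonal $\Sigma^*$, we have $v_j\to1$ and $\gamma=O_P(\sqrt{(d+L)/n})$. The condition on γ then follows from (A5). With $n_0=o(n)$, counting the pilot sample changes the threshold only by a factor $1+o(1)$, again by Lemma A.1. Hence the constant in (A6) cannot be lowered, and ignorance of ρ costs nothing to first order.

## 4 Conclusion

A prior helps to select a large group as soon as it points roughly in the right direction, whatever its length. Under (A1)–(A6), the modified pag-lasso exploits this at a threshold that is exact for Gaussian linear models with asymptotically uncorrelated groups. Under the additional conditions of Theorem 3.3, it has the oracle property at that threshold.

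Three questions remain. We do not know the exact constant when $v_j$ stays away from one. We have not optimized the growth conditions. Finally, the gain in selection requires priors that are independent of the responses, so it does not cover priors fitted to the same sample.

## A Proof of Proposition 1

In this appendix $C$ is an absolute constant. We drop the index $\mathbf m$ and compare vectors componentwise.

The function $J_m$ is nonnegative and vanishes at $R=m+\nu$. As a supremum of affine functions, it is jointly convex in $(R,\nu)$ and subadditive:

$$J_{m+m'}(R+R';\nu+\nu')\le J_m(R;\nu)+J_{m'}(R';\nu').\tag{5}$$

If $R=mv+\nu v^2$ with $v>0$, the supremum is attained at $s=(1-1/v)/2$, and

$$J_m(R;\nu)=\tfrac12\{m(v-1-\log v)+\nu(v-1)^2\}.\tag{6}$$

In particular, $H_m(R)=J_m(\max\{R,m\};0)$ and $J_0(R;\nu)=(\sqrt R-\sqrt\nu)^2/2$. For $x>0$ and $\nu\ge x$,

$$\frac{x^2}{4(m+x)}\le H_m(m+x)\le\frac{x^2}{2(2m+x)},\qquad J_m(m+x;\nu)\ge\frac{(\nu-x)^2}{4(m+2\nu)}.\tag{7}$$

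The first pair follows from $y^2/(2+2y)\le y-\log(1+y)\le y^2/(2+y)$ for $y\ge0$. The last bound (Birgé, 2001) also holds at $x=0$. To obtain it, take $s=-y$, use $\log(1+2y)\ge2y-2y^2$ and $y/(1+2y)\ge y-2y^2$, and optimize over $y\ge0$.

For $r^2>m$, the derivative of $\sqrt{2H_m(r^2)}$ is $(r-m/r)/\sqrt{2H_m(r^2)}$, which is at most $\sqrt2$ by (7). Hence

$$T(r_1,r_2)=\{2H_{m_1}(r_1^2)+2H_{m_2}(r_2^2)\}^{1/2}\ \text{ is }\sqrt2\text{-Lipschitz on }\mathbb R^2.\tag{8}$$

Moving $R_c$ to the nearest point of $[m_c,m_c+\nu_c]$ increases neither sum in (4). We therefore always take witnesses in these intervals. For the same reason, $\mathcal U$ is unchanged if $H_{m_c}(R_c)$ replaces $J_{m_c}(R_c;0)$ in (4).

**Lemma A.1.** *Let $L\ge1$, $0\le K\le L$, $0<\delta\le1$, and $\sigma=(\sigma_1,\sigma_2)$.*

*(a) The set $\mathcal U(L,K)$ is convex, and with ν it contains every $\nu'$ such that $0\le\nu'\le\nu$. Also $t\,\mathcal U(L',K')\subseteq\mathcal U(tL',tK')$ for $t\in[0,1]$ and all $L',K'\ge0$.*

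*(b) $\sigma\in\mathcal U(L,0)$, and every $\nu\in\mathcal U(2L,2L)$ satisfies $\nu\le C\sigma$.*

*(c) If $\nu'\in\mathcal U((1+\delta)L,K+\delta L)$ and $\sqrt{\nu_c}\le\sqrt{\nu'_c}+\delta\sqrt L$ for $c=1,2$, then $\nu\in(1+C\delta^{1/4})\,\mathcal U(L,K)$.*

*Proof.* (a) Conditions (4) are jointly convex in $(R,\nu,L,K)$ and hold at $(\mathbf m,0,0,0)$. This gives convexity and the scaling claim. Replacing $(R_c,\nu_c)$ by $(m_c,0)$ preserves (4), so the set contains all corners of the rectangle $[0,\nu]$.

(b) By (7), $H_{m_c}(m_c+\sigma_c)\le L/2$, so $\mathbf m+\sigma$ is a witness for σ. If $\mathbf m+x$ is a witness for $\nu\in\mathcal U(2L,2L)$, then (7) gives

$$x_c^2\le8L(m_c+x_c),\qquad(\nu_c-x_c)^2\le8L(m_c+2\nu_c).$$

The first inequality gives $x_c\le C\sigma_c$, and the second then gives $\nu_c\le C\sigma_c$.

(c) If $K\ge\sqrt\delta L$, part (a) gives $\nu'\in(1+\sqrt\delta)\,\mathcal U(L,K)$. Otherwise $K+\delta L\le2\sqrt\delta L$. For a witness $\mathbf m+x$ of $\nu'$, (7) and (b) then give $\nu'\le x+C\delta^{1/4}\sigma$. Moreover,

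$$x\in\mathcal U((1+\delta)L,0)\subseteq(1+\delta)\,\mathcal U(L,0).$$

By (a) and (b), in both cases $\nu'\in(1+C\delta^{1/4})\,\mathcal U(L,K)$. Finally, $\nu'\le C\sigma$ and $L\le\sigma_c$ imply $\nu\le\nu'+C\delta\sigma$. One more use of (a) and (b) finishes the proof. □

*Proof of Proposition 1.* Part 1 follows from Lemma A.1(a) and (b).

For part 2, put $e=(\rho^2,1-\rho^2)$. By (5), $J_m(m+x;\nu)\le J_0(x;\nu)$ for all $x,\nu\ge0$. Hence $\mathbf m+2Le$ is a witness for $t^{*2}e$, which proves the lower bound. If $R$ is a witness for ν, then by (5) the pair $(0,R_1+R_2)$ is a witness for $(0,\nu_1+\nu_2)$ with dimensions $(0,m_1+m_2)$. This proves the upper bound.

For part 3, we claim that, uniformly over $0\le x\le\nu\le C\sigma_c$,

$$J_{m_c}(m_c+x;0)=\tfrac12g_c(x)^2+o(L),\qquad J_{m_c}(m_c+x;\nu)=\tfrac12\{g_c(\nu)-g_c(x)\}^2+o(L).$$

Suppose $m=m_c=o(L)$. The first claim holds because $m\log(1+CL/m)=o(L)$. The second follows from

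$$\tfrac12(\sqrt\nu-\sqrt{m+x})_+^2\le J_m(m+x;\nu)\le J_0(x;\nu),$$

where the left side comes from restricting to $s\le0$ and dropping the logarithm.

Suppose $m/L\to\infty$, so that $x,\nu=o(m)$. In (6), $x-\nu=(v-1)\{m+\nu(1+v)\}$, so $v-1=(1+o(1))(x-\nu)/m$. Thus $J_m(m+x;\nu)=(1+o(1))(x-\nu)^2/(4m)$, and this calculation also applies with $\nu=0$. The claim follows.

Write $g(\nu)=(g_1(\nu_1),g_2(\nu_2))$. If $\nu\in\mathcal U(L,K)$, the claim and the triangle inequality give $\|g(\nu)\|\le t^*+o(\sqrt L)$. Conversely, if $\|g(\nu)\|\le t^*$, choose $x$ with $g(x)=(\sqrt{2L}/t^*)g(\nu)$. Then $\mathbf m+x$ shows that $\nu\in\mathcal U(L+o(L),K+o(L))$, and Lemma A.1(c) gives $\nu\in(1+o(1))\,\mathcal U(L,K)$. Since each $g_c$ is homogeneous of degree $1/2$ or $1$, part 3 follows. □

## B Proof of Theorem 3.1

From here on $C$ may depend on the constants in the assumptions. We condition on the pilot. By (A4), it suffices to treat pilots whose error bounds hold with a fixed constant. All $o(\cdot)$ terms are uniform in $j$.

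**Step 1: expansion.** Let $\zeta=\max_i|X_i^T(\bar\beta-\beta_0)|\le CB_nkr_n$. Condition (A5) and $d+L\le2dL$ give

$$\zeta\sqrt{d+L}=o(\sqrt L),\qquad\sqrt n\,B_nkr_n^2=o(\sqrt L),\qquad B_nkd\sqrt{L/n}\to0.\tag{9}$$

By (A1), $|\log(\bar w_i/w_i)|\le M\zeta$. The vectors $z^0_{ij}w_i/\bar w_i$ are therefore feasible in (2), and $\bar v_j\le e^{2M\zeta}v_j$. Taylor's theorem gives

$$Y_i-\phi'(X_i^T\bar\beta)=u_i+\bar w_iX_i^T(\beta_0-\bar\beta)+O\big(w_i\{X_i^T(\bar\beta-\beta_0)\}^2\big).$$

By (2) and (A4), the vector $\check\beta_j-\beta_{0j}-n^{-1}\sum_iz_iu_i$ is nonrandom, with norm $O(\mu_nkr_n+B_nkr_n^2)$. Hence

$$Z_j=\theta_j'+\sum_if_iu_i,\qquad\|\theta_j'-\theta_j\|=o(\sqrt L),$$

where $\theta_j'$ is nonrandom and

$$\theta_j=\sqrt{n/\bar v_j}\,\bar\Sigma_{jj}^{1/2}\beta_{0j},\qquad f_i=(n\bar v_j)^{-1/2}\bar\Sigma_{jj}^{1/2}z_i .$$

Note that $\|f_i\|\le CB_n/\sqrt n$ and $\sum_i\bar w_if_if_i^T=\Gamma_j$.

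Define $\psi_i(s)=\phi(X_i^T\beta_0+s)-\phi(X_i^T\beta_0)-s\phi'(X_i^T\beta_0)$. For $|s|\le1/M$, (A1) gives

$$\log\mathbb Ee^{su_i}=\psi_i(s)\le e^{M|s|}w_is^2/2.\tag{10}$$

Thus $\mathbb E\cosh(u_i/M)-1\le Cw_i$, and consequently

$$\mathbb Eu_i^4+\mathbb E|u_i|^3e^{|u_i|/(2M)}\le Cw_i.\tag{11}$$

A $\mathcal N(0,w_i)$ variable also satisfies (11).

**Step 2: Gaussian bounds.** Let $R(z)$ and $\Lambda(z)$ be the statistics of group $j$ with $z$ in place of $Z_j$. Let $Z^\circ\sim\mathcal N(\theta_j,\Gamma_j)$ and $\nu'_c=\|P_{jc}\theta_j\|^2$. We show that

$$\mathbb P\{\Lambda(Z^\circ)>x\}\le x^2e^{1-x}\quad\text{if }\theta_j=0,\ x\ge1,\tag{12}$$

$$\mathbb P\{\Lambda(Z^\circ)\le L'\}\le e^{-K'}\quad\text{if }\nu'\notin\mathcal U(L',K').\tag{13}$$

Add an independent $\mathcal N(0,I-\Gamma_j)$ vector to $Z^\circ$, and let $R_c^+$ be the squared norm of the projection of the sum by $P_{jc}$. The $R_c^+$ are independent $\chi^2_{m_{jc}}(\nu_c')$ variables, and $R(Z^\circ)=\mathbb E[R^+\mid Z^\circ]$.

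If $\theta_j=0$, Chernoff's bound gives $\mathbb P\{H_{m_{jc}}(R_c^+)>x\}\le e^{-x}$. Since $H_m$ is convex, Jensen's inequality gives $\mathbb Ee^{s\Lambda(Z^\circ)}\le(1-s)^{-2}$ for $0\le s<1$. Markov's inequality with $s=1-1/x$ proves (12).

For (13) we use the convexity argument of Csiszár (1984). Let $\pi>0$ be the probability in question, and let $\bar R$ be the conditional mean of $R(Z^\circ)$ on that event. By convexity, $\sum_cH_{m_{jc}}(\bar R_c)\le L'$. Two applications of Jensen's inequality give, for all $s\in(-\infty,1/2)^2$,

$$\pi e^{s^T\bar R}\le\mathbb Ee^{s^TR(Z^\circ)}\le\mathbb Ee^{s^TR^+}.$$

Hence $\sum_cJ_{m_{jc}}(\bar R_c;\nu_c')\le\log(1/\pi)$. The left side exceeds $K'$ because $\nu'\notin\mathcal U(L',K')$, which proves (13).

**Step 3: comparison with the Gaussian model.** Write $T(z)=\sqrt{2\Lambda(z)}$, which is $\sqrt2$-Lipschitz by (8). Put $\delta'=\delta/10$. We show that, for either sign and every $x$,

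$$\mathbb P\{\pm(T(Z_j)-x)\ge0\}\le e^{o(L)}\Big[\mathbb P\{\pm(T(Z^\circ)-x)\ge-2\delta'\sqrt L\}+e^{-3L}\Big].\tag{14}$$

The argument is Lindeberg's replacement method (see Chatterjee, 2006), with errors kept multiplicative.

Convolve the bivariate function (8) with a fixed smooth density on the unit disc. Evaluate the result at $r_c=\sqrt{R_c(z)+1}$, and call it $\tilde T(z)$. The derivatives of $r_c$ of orders one to three are bounded in operator norm by an absolute constant, and so are those of $\tilde T$. Also $|\tilde T-T|\le4$.

With $A=4\sqrt L/\delta'$, define

$$F(z)=\big[1+\exp\big(-A\{\pm(\tilde T(z)-x)+4\}\big)\big]^{-1}.$$

The first three derivatives of the logistic function are bounded by a constant times the function itself. Therefore

$$\|\nabla^3F(z)\|\le CA^3F(z),\qquad F(z+y)\le e^{CA\|y\|}F(z).$$

For large $L$ we also have

$$\tfrac12\,1\{\pm(T-x)\ge0\}\le F\le1\{\pm(T-x)\ge-\delta'\sqrt L\}+e^{-3L}.\tag{15}$$

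Replace the $u_i$ one at a time by $\sqrt{w_i}N_i$, where the $N_i$ are independent standard normal. At step $i$, let $W$ be the sum of $\theta'_j$ and all other terms. The first two moments of $u_i$ and $\sqrt{w_i}N_i$ agree, and $A\|f_i\|\to0$ by (9). Taylor's theorem and (11) give

$$|\mathbb EF(W+f_iu_i)-\mathbb EF(W+f_i\sqrt{w_i}N_i)|\le CA^3w_i\|f_i\|^3\,\mathbb EF(W).$$

The growth bound on $F$ gives $\mathbb EF(W)\le C\,\mathbb EF(W+f_i\sqrt{w_i}N_i)$. Multiplying over $i$, we obtain

$$\mathbb EF(Z_j)\le\exp\Big(CA^3\sum_iw_i\|f_i\|^3\Big)\,\mathbb EF\Big(\theta_j'+\sum_if_i\sqrt{w_i}N_i\Big).$$

Since $\sum_iw_i\|f_i\|^2\le Cd$, the exponent is $O(L^{3/2}B_nd/\sqrt n)$, which is $o(L)$ by (9).

Now take $Z^\circ=\theta_j+\sum_if_i\sqrt{\bar w_i}N_i$. It differs from the last argument of $F$ by $\theta'_j-\theta_j$ and a centered Gaussian vector with covariance at most $C\zeta^2I$. By Gaussian concentration and (9), the difference has norm $o(\sqrt L)$ outside an event of probability $e^{-3L}$. Together with (15), this proves (14).

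**Step 4: conclusion.** For $j\notin S$, apply (14) at $x=\sqrt{2(1+\delta)L}$ and then (12) at $(1+\delta/2)L$. This gives $\mathbb P(j\in\hat S)\le e^{-(1+\delta/2)L+o(L)}$, and the sum over $j\notin S$ tends to zero.

For $j\in S$, let $\nu=a_j^2(\rho_j^2,1-\rho_j^2)$. The quadratic forms $\bar\Sigma_{jj}$ and $\Sigma_{jj}$ agree within a factor $e^{M\zeta}$. The cosine and sine of the angle between $\beta_{0j}$ and $\mathcal P_j$ therefore differ by at most $C\zeta$ between the two metrics. Also $a_j\le(1+C\zeta)\|\theta_j\|$, so

$$\sqrt{\nu_c}\le\sqrt{\nu_c'}+C\zeta\|\theta_j\|.$$

Suppose that $\nu'\in\mathcal U((1+2\delta)L,K+2\delta L)$. Lemma A.1(b) gives $\|\theta_j\|^2\le C(d+L)$, so $\zeta\|\theta_j\|=o(\sqrt L)$. Lemma A.1(c) then gives

$$a_j^2\le(1+C_0\delta^{1/4})\,a^*_{\mathbf m_j}(\rho_j)^2$$

for an absolute constant $C_0$. This contradicts (A6) when $c_0$ is small.

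Hence (13) applies with $L'=(1+2\delta)L$ and $K'=K+2\delta L$. By (14), $\mathbb P(j\notin\hat S)\le e^{-K-2\delta L+o(L)}$, and the sum over $j\in S$ tends to zero. □

## C Proof of Theorem 3.2

Work on the event $\hat S=S$. Put $\xi=n^{-1/2}\sum_i\tilde X_iu_i$, which has mean zero and identity covariance. By (A2), $\|\tilde X_i\|/\sqrt n\le C\kappa_n$, where $\kappa_n=B_n\sqrt{k/n}$. By (9), $\kappa_n\sqrt{q_0L}\to0$.

Since $H_m(R)\le(R-m)_+/2$, we have $2\Lambda_j\le\|Z_j\|^2$. Thus $\|\tilde\beta_j\|^2\ge L/(Cn)$ for $j\in\hat S$.

Let $h=\sqrt n\,\Sigma_{(1)}^{1/2}(\beta^{(1)}-\beta_0^{(1)})$. Subtract the value at $\beta_0$ from the objective in (1) and multiply by $n/(1+\eta)$. The result is

$$\frac{(\xi+\eta b)^Th-\Pi(h)}{1+\eta}-D(h),\qquad D(h)=\sum_i\psi_i(\tilde X_i^Th/\sqrt n).$$

Here Π is convex, $\Pi(0)=0$, and its Lipschitz constant is at most $\pi_n=Cn\lambda_n\sqrt{k/L}\to0$. By (A1), $\|\nabla^2D(h)-I\|\le C\kappa_n\|h\|$ whenever $\kappa_n\|h\|$ is small.

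Put $\varrho=(\|\xi+\eta b\|+\pi_n)/(1+\eta)$, and suppose that $\kappa_n\varrho$ is small. If $\varrho=0$, then $\hat h=0$. Otherwise the objective is negative on the sphere $\|h\|=3\varrho$. By concavity its unique maximizer lies inside that sphere. The first-order condition and $\|\nabla D(h)-h\|\le C\kappa_n\|h\|^2$ give

$$\|(1+\eta)\hat h-\xi-\eta b\|\le\pi_n+C\kappa_n\varrho\,(\|\xi+\eta b\|+\pi_n).\tag{16}$$

In part 1, $\|\xi\|=O_P(\sqrt{q_0})$, so $\kappa_n\varrho=o_P(1)$. The rate follows from (16).

Now let $q_0\to\infty$ and let $b$ be nonrandom. By (11), $\operatorname{Var}\|\xi\|^2\le2q_0+C\kappa_n^2q_0$. Also $\operatorname{Var}(\xi^Tb)=\Delta^2$. For any nonrandom real sequence $t$, it follows that

$$\|\xi+tb\|^2=(1+o_P(1))(q_0+t^2\Delta^2).\tag{17}$$

Taking $t=\eta$ completes part 1.

In part 2, $U=(1+o_P(1))\|\xi-b\|^2$. By (17),

$$\omega:=\frac\eta{1+\eta}=\frac{q_0}{\max\{U,q_0+1\}}=(1+o_P(1))\,\omega^*,\qquad\omega^*=\frac{q_0}{q_0+\Delta^2}.$$

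Thus $\varrho=O_P(\sqrt{q_0})$, and (16) gives

$$\hat h=\xi-\omega(\xi-b)+o_P(\sqrt{q_0})=(1-\omega^*)\xi+\omega^*b+o_P(\sqrt{q_0}).$$

The squared norm of the right side is $q_0\Delta^2/(q_0+\Delta^2)+o_P(q_0)$. □

## D Proof of Theorem 3.3

Here $\|\xi+\eta b\|=O_P(\sqrt{q_0})$ and $\kappa_nq_0\to0$. So (16) gives

$$\|(1+\eta)\hat h-\xi-\eta b\|=o_P(1).\tag{18}$$

By (11), the third absolute moments of the summands of $\alpha_n^T\xi$ add up to $O(\kappa_n)$. Lyapunov's theorem and (18) prove part 2.

For part 1, Theorem 3.1 excludes all irrelevant groups. It remains to show that no relevant group is estimated as zero.

Fix $j\in S$. Let $f\in\mathbb R^{q_0}$ have $j$th block $f_j=\Sigma_{jj}\beta_{0j}$ and zeros elsewhere. Put

$$y=\Sigma_{(1)}^{-1}f,\qquad s^2=f^Ty,\qquad\alpha_j=\Sigma_{(1)}^{-1/2}f/s,$$

so that $\|\alpha_j\|=1$. By (A2) and (A3),

$$\frac1n\sum_iw_i(f_j^Tz^0_{ij})(X_i^{(1)T}y)=s^2\{1+O(\mu_n\sqrt k)\}=s^2(1+o(1)).$$

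By the Cauchy–Schwarz inequality and (A3), the left side is at most $s\,(v_j\beta_{0j}^T\Sigma_{jj}\beta_{0j})^{1/2}$. Therefore $\hat\beta_j=0$ implies

$$|\alpha_j^T\hat h|=\sqrt n\,\beta_{0j}^T\Sigma_{jj}\beta_{0j}/s\ge(1-o(1))\,a_j.\tag{19}$$

Let $x=\sqrt{2K}+\sqrt{L/2}$. Then $x^2/2\ge K+L/4$. Since $K\le L$, Proposition 1 also gives $x\le3t^*/4\le3a_j/4$. Because $\kappa_nx\to0$, Chernoff's bound and (10) give

$$\mathbb P\Big(\max_{j\in S}|\alpha_j^T\xi|>x\Big)\le2k\,e^{-(1-o(1))x^2/2}\to0 .$$

By (18) and $\eta\Delta=o_P(\min_ja_j)$, with probability tending to one $|\alpha_j^T\hat h|\le0.8\,a_j$ for all $j\in S$. This rules out (19). □

## E Proof of Proposition 2

Take $z^0_{ij}=(\Sigma^{*-1}X_i)_j$. These vectors have bounded sub-Gaussian norm, and

$$\mathbb E[w_iz^0_{ij}X_{il}^T]=1\{l=j\}I,\qquad\mathbb E[w_iz_{ij}^0z_{ij}^{0T}]=(\Sigma^{*-1})_{jj}.$$

Apply the sub-Gaussian tail bound and Bernstein's inequality on $1/4$-nets of the unit spheres, which have at most $9^d$ points (Vershynin, 2018, Chapters 2 and 4). A union bound over observations, groups, and pairs of groups shows that the following hold with probability tending to one:

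- All $\|X_{ij}\|$ and $\|z^0_{ij}\|$ are at most $B_n$.
- The sample averages of $w_iz^0_{ij}X_{il}^T$, $w_iz^0_{ij}z^{0T}_{ij}$, and $w_iX_{ij}X_{il}^T$ are within $\mu_n$ of their means.
- In the pilot sample, the last of these averages is within $O(r_n)$ of its mean.

By (A5), $B_nkr_n\to0$. Conditions (A1)–(A3) and the formula for $v_j$ follow.

For (A4) we use a standard localization argument (Bühlmann and van de Geer, 2011, Chapter 6). Let $\lambda_0=Cr_n$ and $|h|=\sum_j\|h_j\|$. Since $\phi''\le M$, the errors are sub-Gaussian given the design. The same nets show that, with probability tending to one, every block of the pilot score at $\beta_0$ has norm at most $\lambda_0/2$.

Consider the convex set of $h$ for which $\beta_0+h$ has a penalized pilot likelihood at least as large as $\beta_0$ has. Every such $h$ satisfies

$$\frac1{n_0}\sum_i\psi_i(X_i^Th)+\frac{\lambda_0}2|h_{S^c}|\le\frac{3\lambda_0}2|h_S|,$$

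so $|h|\le4\sqrt k\|h\|$. If also $|h|\le1/(MB_n)$, the first term is at least

$$\frac{h^T\Sigma^*h-O(r_n)|h|^2}{2e}\ge\frac{\|h\|^2}{C}.$$

In that case $\|h\|=O(\sqrt k\,r_n)$ and $|h|=O(kr_n)=o(1/B_n)$. The set is convex and contains zero, so these bounds hold on all of it, and in particular at $h=\bar\beta-\beta_0$. Finally, $h^T\Sigma h\le h^T\Sigma^*h+\mu_n|h|^2=O(kr_n^2)$. □

## F Proof of Theorem 3.4

A coordinate $c$ with $m_c=0$ is omitted throughout. Let $O_j=\Sigma_{jj}^{-1/2}X_j^T/\sqrt n$, where $X_j$ now denotes the $n\times d$ block of the design. The rows of $O_j$ are orthonormal. Put

$$\xi_j=O_ju,\qquad\theta_j=\sqrt n\,\Sigma_{jj}^{1/2}\beta_{0j},\qquad\nu=a^2(\rho^2,1-\rho^2).$$

Let $P_{j1}$ and $P_{j2}$ project onto $\Sigma_{jj}^{1/2}\mathcal P_j$ and its orthogonal complement.

**Step 1: reduction to swaps.** Draw $S$ uniformly among the $k$-subsets of $\mathcal G$. For $j\in S$, draw the vectors $P_{jc}\theta_j$ independently and uniformly from the spheres of radius $\sqrt{\nu_c}$ in the ranges of $P_{jc}$. This distribution is supported on $\mathcal B$.

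Let $\mathcal L_j(z)$ be the average of $\exp(\theta^Tz-a^2/2)$ over the distribution just specified for $\theta_j$. It is a nondecreasing function of $\|P_{j1}z\|$ and $\|P_{j2}z\|$, and this function is the same for all $j\in\mathcal G$. Define

$$V=\sum_{j\in S}\ \sum_{l\in\mathcal G\setminus S}\frac{\mathcal L_l(\xi_l+O_lO_j^T\theta_j)}{\mathcal L_j(\xi_j+\theta_j)} .$$

The $(j,l)$ term is the likelihood ratio for replacing group $j$ by group $l$, with the other relevant blocks held at their true values. Its conditional mean given $(Y,S)$ is therefore the ratio of the posterior probabilities of the new support and of $S$.

Writing $\pi(\cdot\mid Y)$ for the posterior, we get $\mathbb E[V\mid Y,S]\le1/\pi(S\mid Y)$. Since $\mathbb E[1\{\check S=S\}/\pi(S\mid Y)]\le1$, Markov's inequality gives

$$\mathbb P(\check S=S)\le\mathbb P(V<x)+1/x.\tag{20}$$

It suffices to prove that $\mathbb P(V\ge x)\to1$ for every fixed integer $x$. From now on we condition on $\beta_0$.

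**Step 2: single-group probabilities.** By Lemma A.1(a), $\nu\in\mathcal U((1-\epsilon)L,K)$. Let $R$ be a witness, and put $\sqrt{R_c'}=\sqrt{R_c}+\epsilon\sqrt L/4$. By (8), $\sum_cH_{m_c}(R_c')\le L$. Define

$$E_l=\{z:\|P_{lc}z\|\ge\sqrt{R'_c}\ \text{ for all }c\},\qquad l\in\mathcal G\setminus S,$$

$$E_j=\{z:\|P_{jc}(\theta_j+z)\|\le\sqrt{R_c}+L^{1/4}\ \text{ for all }c\},\qquad j\in S.$$

We claim that

$$\mathbb P(\xi_l\in E_l)\ge e^{-L-o(L)},\qquad\mathbb P(\xi_j\in E_j)\ge e^{-K-o(L)}.\tag{21}$$

The two projections are independent, so we treat each separately and drop the index $c$.

For the first bound let $w=R'/m\ge1$. By Stirling's formula, the $\chi^2_m$ density $\varphi_m$ is at least $1/(C\sqrt m)$ on $[m,m+\sqrt m]$. Rescaling and restricting the integral to $[m,m+\sqrt m/w]$ gives

$$\mathbb P(\chi_m^2\ge R')=\int_m^\infty w^{m/2}e^{-(w-1)y/2}\varphi_m(y)\,dy\ge\frac1{Cw}\exp\Big\{-H_m(R')-\frac{(w-1)\sqrt m}{2w}\Big\}.$$

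By (7), $m(w-1)^2/w\le4L$. The right side is therefore at least $\exp\{-H_m(R')-C\sqrt L\}$.

For the second bound write $R=mv+\nu v^2$, so that $0<v\le1$. Let θ be the projection of $\theta_j$, and put $Q=\mathcal N(v\theta,vI_m)$. By (6), the Kullback–Leibler divergence of $Q$ from $\mathcal N(\theta,I_m)$ is $J_m(R;\nu)$. Under $Q$ the norm has second moment $R$, and variance at most one by the Gaussian Poincaré inequality. Hence $E=\{\|z\|\le\sqrt R+L^{1/4}\}$ has $Q(E)\ge1-L^{-1/2}$. The data-processing inequality gives

$$Q(E)\log\{1/\mathbb P(E)\}\le J_m(R;\nu)+\log2,$$

where $\mathbb P$ refers to $\mathcal N(\theta,I_m)$. Summing over $c$ proves (21).

**Step 3: some group comes close to its event.** Let $\mathcal I$ be either $S$ or a set of at least $N/(4x)$ groups in $\mathcal G\setminus S$. The events $\{\xi_i\in E_i\}$, $i\in\mathcal I$, have a common probability π. By (21), $|\mathcal I|\pi\ge e^{-o(L)}$, and so $\pi\ge e^{-2L}$.

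We use Gaussian hypercontractivity (Nelson, 1973) in the following form. If $\xi,\xi'$ are jointly Gaussian standard vectors whose cross-covariance has norm at most γ, then

$$\mathbb P(\xi\in E,\ \xi'\in E')\le\{\mathbb P(\xi\in E)\,\mathbb P(\xi'\in E')\}^{1/(1+\gamma)}.$$

Since $\gamma\to0$, the second moment method gives

$$\mathbb P\Big(\bigcup_{i\in\mathcal I}\{\xi_i\in E_i\}\Big)\ge\tfrac12\min\{|\mathcal I|\pi,\ \pi^{2\gamma}\}\ge e^{-o(L)}.$$

The function $F(u)=\min_{i\in\mathcal I}\operatorname{dist}(O_iu,E_i)$ is 1-Lipschitz. It therefore satisfies $\mathbb P(F\le\mathbb EF-t)\le e^{-t^2/2}$ for $t\ge0$ (Boucheron, Lugosi, and Massart, 2013, Theorem 5.6). As $\mathbb P(F=0)\ge e^{-o(L)}$, we obtain $\mathbb EF=o(\sqrt L)$. Hence $F=o_P(\sqrt L)$, uniformly in $\beta_0$.

**Step 4: conclusion.** Apply Step 3 to $S$ and to $x$ disjoint subsets of $\mathcal G\setminus S$. By Lemma A.1(b), $a^2\le C(d+L)$, so $\|O_lO_j^T\theta_j\|\le\gamma a=o(\sqrt L)$. With probability tending to one, there are therefore a group $j\in S$ and $x$ groups $l\in\mathcal G\setminus S$ such that, for every $c$,

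$$\|P_{jc}(\xi_j+\theta_j)\|\le\sqrt{R_c}+\epsilon\sqrt L/8\le\|P_{lc}(\xi_l+O_lO_j^T\theta_j)\|.$$

By monotonicity, each of the corresponding $x$ terms of $V$ is at least one. Thus $\mathbb P(V\ge x)\to1$. Letting $x\to\infty$ in (20) shows that the average probability of correct selection tends to zero, and so does its infimum over $\mathcal B$. □
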